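# The Price of Prefix-Bounded Lies in Twenty Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

A number in $\{1,\dots,n\}$ is to be found by yes–no questions when, for every $t$, at most $\lfloor rt\rfloor$ of the first $t$ answers are lies. For each $r<1/2$, it is classical that $O(\log n)$ questions suffice. The dependence on $\varepsilon=1-2r$ has, to our knowledge, remained open, between $\varepsilon^{-2}$ and $\varepsilon^{-4}$. We show that the optimal number of questions is $\Theta(\varepsilon^{-3}\log(1+\varepsilon^2n))$, with absolute constants, for all $n\ge5$ and all $r\in(0,1/2)$. The lower bound allows arbitrary questions, and the upper bound uses only comparisons. We also determine exactly when the Shannon capacity of the binary symmetric channel is attainable in this game: if and only if $r\le r_*=0.3053\ldots$, the root of $32r^2(1-r)^3=1$. Just above $r_*$, the optimal rate follows the tangent to the capacity curve through $(2/5,0)$. The loss arises because the liar can pool the unused quotas of many candidates.

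## 1 Introduction

Searching with lies is the standard combinatorial model of communication with feedback (Berlekamp, 1968; Pelc, 2002). A questioner asks whether a secret $x\in[n]$ belongs to sets of its choice, and a responder answers, sometimes falsely. Suppose lies may make up a fraction $r$ of the answers. If the whole budget is available from the start, the search fails for $r>1/3$ and large $n$. If the budget must be respected on every prefix, then $O(\log n)$ questions suffice for every $r<1/2$ (Aslam and Dhagat, 1991; Spencer and Winkler, 1992).

Jamming gives a concrete instance. A sender transmits bits with noiseless feedback. A jammer earns energy for $r$ bit flips per channel use, and can store energy but cannot borrow it. The number of channel uses needed to send one of $n$ messages with no error is exactly the number of questions in the prefix-bounded game. We ask: *how many questions are needed, as a function of both $n$ and $r$?*

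Counting lie patterns shows that the rate cannot exceed the capacity of the binary symmetric channel. This gives a lower bound of order $\varepsilon^{-2}\log n$ for large $n$, where $\varepsilon=1-2r$. The best upper bound we know is $O(\varepsilon^{-4}\log n)$ (Dereniowski et al., 2019). Codes for a total budget attain capacity when $r\le(3-\sqrt5)/4\approx0.191$ (Berlekamp, 1968; Zigangirov, 1976).

There are three difficulties. First, a better lower bound must exploit the indivisibility of candidates, which counting ignores. Berlekamp's argument for this relies on a budget given in advance. Second, the questioner must eliminate candidates without letting the survivors save too much quota. Third, an odd number of survivors cannot be halved, and each uneven question may give the responder more quota.

Our starting point is Liu's (2026) analysis of the same quota, $M_t\le\lfloor rt\rfloor$, for miscoverages in online conformal prediction. That work takes the slack $rt-M_t$ as the state and separates its contribution by an exact decomposition. It then controls the slack by counting feasible continuations or by a moving barrier. We apply these three tools to all $n$ candidates at once. Counting lets the responder save slack of order $\varepsilon^{-1}\log n$ on each of $1/\varepsilon$ candidates. A new pooling strategy moves a constant fraction of this slack onto two candidates, where each unit lasts $1/\varepsilon$ questions. A descending barrier shows that the responder can do no better. Our contributions are as follows.

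- We determine the number of questions up to absolute constants, for all $n\ge5$ and $r<1/2$. The order is the same for comparisons and for arbitrary questions.
- We find the exact threshold $r_*=0.3053\ldots$ up to which capacity is attained.
- We find the exact rate on an interval above $r_*$. Table 1 lists the results.

**Table 1.** The optimal number of questions $Q(n,r)$ (Theorem 4). Here $C(r)$ is the capacity in nats, $\eta_*=\log\frac{1-r_*}{r_*}$, and $r_\circ=(7-\sqrt{33})/4=0.3138\ldots$

| Regime | Optimal number of questions |
|---|---|
| (i) All $n\ge5$ and $0<r<1/2$ | $\Theta(\varepsilon^{-3}\log(1+\varepsilon^2n))$ |
| (ii) $0<r\le r_*$, $n\to\infty$ | $(1+o(1))\log n/C(r)$ |
| (iii) $r_*\le r\le r_\circ$, $n\to\infty$ | $(1+o(1))\log n/[\eta_*(2/5-r)]$ |
| (iv) $r_*<r<1/2$, $n\to\infty$ | $\liminf Q/\log n>1/C(r)$ |

## 2 Related Work

**Prefix-bounded lies.** Pelc (1989) gave a logarithmic strategy for $r<1/3$. Aslam and Dhagat (1991) and Spencer and Winkler (1992) reached every $r<1/2$ with arbitrary questions. They first shrink the candidate set and then eliminate the few survivors, and we keep this outline. Borgstrom and Kosaraju (1993) showed that comparisons suffice, and Dereniowski et al. (2019) obtained $O(\varepsilon^{-4}\log n)$ comparisons. Pedrotti (1999) also studies a constant rate of lies. We have not been able to compare our upper bound with that paper. We know of no earlier lower bound of larger order than $\varepsilon^{-2}\log n$.

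**Total budgets and feedback codes.** With at most $rT$ lies in $T$ answers, the optimal rate equals capacity up to $r=(3-\sqrt5)/4$. It then follows the tangent through $(1/3,0)$ (Berlekamp, 1968; Zigangirov, 1976). The converse answers with the majority of three candidates. Our five-candidate converse builds on that idea, but must account for early elimination. Weighting a candidate by its remaining lie patterns is Berlekamp's volume method (see also Rivest et al., 1980).

**Hard quotas in online prediction.** Liu (2026) studies one random slack process and the cost of keeping it nonnegative. Our Algorithm 3 uses the continuation counts of that paper with a different terminal condition. Lemma 3 sharpens its rotation argument for paths that end with positive slack, in the manner of the cycle lemma (Dvoretzky and Motzkin, 1947; Takács, 1967). Our barrier descends and caps a weight, whereas Liu's widens and confines the slack.

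**Capped weights.** Truncated exponential weights come from boosting (Domingo and Watanabe, 2000; Servedio, 2003). Entropy regularization on a capped simplex is used by Warmuth and Kuzmin (2008). The partition fact in Lemma 6 is a special case of a theorem of Hill (1987). We prove the versions that we need.

## 3 Notation and Problem Setup

**Questions and answers.** Fix $r\in(0,1/2)$ and put $\varepsilon=1-2r$. In round $t$ the questioner chooses a subset of $[n]$ based on past answers, and the responder says whether the secret lies in it. A *comparison* is a subset of the form $\{x:x\le c\}$. For each candidate $x$, set $\xi_t(x)=1$ if answer $t$ agrees with $x$, and $\xi_t(x)=-1$ if it contradicts $x$. Let $M_t(x)$ be the number of the first $t$ answers that contradict $x$.

**Slack.** The slack of $x$ is $G_t(x)=rt-M_t(x)$. Thus
$$G_t(x)-G_{t-1}(x)=\tfrac12(\xi_t(x)-\varepsilon)\in\{r,\ r-1\}.\tag{1}$$

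**Definition 1 (Prefix-bounded game).** A candidate $x$ is *alive* at time $t$ if $G_u(x)\ge0$ for all $u\le t$. Let $\mathcal A_t$ be the set of such candidates. The number $Q(n,r)$ is the least $T$ for which some questioner ensures $|\mathcal A_T|\le1$ on every answer sequence. The number $Q^{\rm cmp}(n,r)\ge Q(n,r)$ is defined in the same way with comparisons only.

**Two scales.** Logarithms are natural unless a base is shown. Write
$$C(r)=\log2+r\log r+(1-r)\log(1-r),\qquad \Lambda=\varepsilon^{-2}\log(1+\varepsilon^2n).$$
Concavity gives $\Lambda\ge\log(1+n)$, so $\Lambda>1$ for $n\ge2$.

**Two thresholds.** The function $32r^2(1-r)^3$ increases on $(0,2/5)$ and then decreases to the value $1$ at $r=1/2$. It therefore equals $1$ at a unique $r_*\in(0,1/2)$, and is below $1$ on $(0,r_*)$. The constants $\eta_*$ and $r_\circ$ are as in Table 1.

## 4 Algorithms and Theoretical Guarantees

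The questioner runs Barrier and then Median. The responder runs Counting and then Pooling.

### 4.1 Reserve decomposition

The *reserve* is $B_t=\sum_{x\in\mathcal A_t}(G_t(x)+1)$. For round $t$, define
$$k_t=|\mathcal A_{t-1}|,\qquad d_t=\sum_{x\in\mathcal A_{t-1}}\xi_t(x),\qquad o_t=\sum_{x\in\mathcal A_{t-1}\setminus\mathcal A_t}(G_t(x)+1).$$

**Theorem 1 (Reserve decomposition).** *In every play, $o_t\ge0$ for all $t$. For all $u\le v$,*
$$B_v+\frac\varepsilon2\sum_{t=u+1}^vk_t+\sum_{t=u+1}^vo_t=B_u+\frac12\sum_{t=u+1}^vd_t.$$

*Remark 1.* While two candidates are alive, each round uses at least $\varepsilon$ of the reserve. Only uneven questions can replenish it. The length of the game is thus governed by the total slack the responder can collect. The proof is in Appendix A.

### 4.2 Questioning and answering algorithms

**Algorithm 1: Barrier (questioner).**

1. Set $T_1=\lceil8\Lambda\rceil$, $L_t=-1+\varepsilon(T_1-t)/4$, and $w_t(z)=\min\{1,e^{\varepsilon(z-L_t)/2}\}$.
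2. In round $t\le T_1$, give each $x\in\mathcal A_{t-1}$ the weight $w_{t-1}(G_{t-1}(x))$.
3. Ask a comparison whose two sides differ in weight by at most $1$.

Such a comparison exists. As the cut moves across $[n]$, the signed difference goes from nonpositive to nonnegative in steps of at most $2$.

**Algorithm 2: Median (questioner).** While $k\ge2$ candidates are alive, run the following *phase*.

1. Cut the alive candidates, in their natural order, into left and right parts whose sizes differ by at most one.
2. Ask the comparison at the cut, and delete the candidates that die.
3. If the sizes now differ by more than one, move the cut past as few candidates as are needed to restore this condition.
4. End the phase if at least $k/4$ candidates have died in it. Otherwise return to step 2.

**Algorithm 3: Counting (responder).** The parameters are a horizon $T$ and a target slack $\sigma>0$.

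1. Set $H_T(z)=\mathbf 1\{z\ge\sigma\}$. For $t=T,\dots,1$, set $H_{t-1}(z)=H_t(z+r)+H_t(z+r-1)$ if $z\ge0$, and $H_{t-1}(z)=0$ otherwise.
2. In round $t$, give an answer that maximizes $\sum_{x\in\mathcal A_t}H_t(G_t(x))$.

**Algorithm 4: Pooling (responder).** The input is a set of alive candidates, called *held*.

1. While at least three are held, agree with a majority of them. On a tie, contradict a held candidate of least slack. Release candidates that die.
2. When two are held, agree with both if possible. Otherwise contradict one with the larger slack.

### 4.3 Upper bounds

**Theorem 2 (Upper bounds).** *Let $n\ge2$ and $0<r<1/2$.*

*(i) Barrier asks $T_1\le9\Lambda$ comparisons and ends with $B_{T_1}\le7\Lambda$.*

*(ii) From any position with reserve $B$, Median leaves at most one candidate within $e^{16}B/\varepsilon$ comparisons.*

*Remark 2.* We have not optimized the constants. Part (ii) makes no assumption on how the reserve is spread among the candidates. The full proof is in Appendix B.

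**Proof sketch.** For (i), give each candidate the potential $\int_{-1}^{G_t(x)}w_t$. The downward drift in (1) pays for both the curvature of this potential and the motion of the barrier. When the barrier reaches $-1$, the total potential equals the reserve. For (ii), a side becomes the smaller one only when its cumulative loss of slack is at a record. The gains from uneven questions therefore telescope. A phase that starts with $k$ candidates multiplies the reserve by at most $1+4/(k-1)$, and these factors have a bounded product.

### 4.4 Lower bounds

**Theorem 3 (Lower bounds).** *The following hold against arbitrary questions.*

*(i) Suppose $k$ alive candidates have total slack $\Sigma$, where $2\le k\le1/\varepsilon$. Then Pooling forces more than $(e^{-1/2}\Sigma-1)/\varepsilon$ further questions.*

*(ii) There is an absolute $c>0$ such that $Q(n,r)\ge c\Lambda/\varepsilon$ for all $n\ge5$ and $0<r<1/2$.*

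*Remark 3.* Although only one candidate is the secret, (i) shows that the unused quotas of up to $1/\varepsilon$ candidates add up. This is the factor $1/\varepsilon$ that the counting bound misses. The full proof is in Appendix C.

**Proof sketch.** With at most $1/\varepsilon$ held candidates, an uneven split cannot lower their total slack. An even split lowers it slightly, but also moves the weakest candidate toward death. The total loses at most a factor $1+\varepsilon$ for each even size of the held set. For (ii), Counting supplies a held set with total slack of order $\Lambda$.

### 4.5 Optimal rates

**Theorem 4 (Optimal rates).**

*(i) There are absolute $c,c'>0$ such that, for all $n\ge5$ and $0<r<1/2$,*
$$c\,\frac{\log(1+\varepsilon^2n)}{\varepsilon^3}\le Q(n,r)\le Q^{\rm cmp}(n,r)\le c'\,\frac{\log(1+\varepsilon^2n)}{\varepsilon^3}.$$

*(ii) If $0<r\le r_*$, then $\log n/Q(n,r)\to C(r)$ as $n\to\infty$.*

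*(iii) If $r_*\le r\le r_\circ$, then $\log n/Q(n,r)\to\eta_*(2/5-r)$.*

*(iv) If $r_*<r<1/2$, then $\limsup_n\log n/Q(n,r)<C(r)$.*

*Remark 4.* The condition $n\ge5$ is necessary, because the first two answers are always true. For $5\le n\le\varepsilon^{-2}$, part (i) gives $\Theta(n/\varepsilon)$ questions, so the cost is linear in $n$ before it becomes logarithmic. The full proof is in Appendix D.

**Proof sketch.** Part (i) combines Theorems 2 and 3. For (ii) and (iii), the questioner caps each normalized weight at $3/10$, so some question has weight at least $2/5$ on each side. Once three candidates remain, it questions the weakest one directly. Conversely, a responder who holds five candidates need never contradict more than two of them. Both arguments produce the fraction $2/5$.

### 4.6 Implications for other models

**Feedback communication.** Against the jammer of Section 1, the zero-error rate with feedback equals the random-noise capacity exactly when $r\le r_*$. As $r\to1/2$, it is of order $\varepsilon^3$, while the random-noise capacity is of order $\varepsilon^2$.

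**Three-way comparisons.** If a query may be answered by $<$, $=$ or $>$, then about $\log n/C(r)$ queries suffice, even against a total budget (Dereniowski et al., 2019). For large $n$, Theorem 4 shows that such queries beat every yes–no strategy by a factor of order at least $1/\varepsilon$.

## 5 Discussion

We have determined the order of the prefix-bounded game in both parameters, and the exact range in which capacity is attainable. The controlling quantity is the total slack that the responder can gather on about $1/\varepsilon$ candidates.

**Limitations and future work.** For $r>r_\circ$ we determine the rate only up to an absolute constant factor. The exact curve there remains open, as does the leading constant as $r\to1/2$. The exact rates in Theorem 4(ii)–(iii) use arbitrary questions, and we do not claim them for comparisons. All our strategies know $r$.

## A Proof of Theorem 1

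A candidate in $\mathcal A_{t-1}$ has $G_t(x)\ge r-1>-1$, so $o_t\ge0$. Summing (1) over $\mathcal A_{t-1}$ gives
$$B_t+o_t=B_{t-1}+\tfrac12(d_t-\varepsilon k_t).$$
Now sum over $t=u+1,\dots,v$. ∎

## B Proof of Theorem 2

### B.1 The descending barrier

**Proof of Theorem 2(i).** Let $F(u)=\int_{-\infty}^u\min\{1,e^{\varepsilon v/2}\}\,dv$, and define
$$\phi_t(z)=\int_{-1}^zw_t(v)\,dv=F(z-L_t)-F(-1-L_t),\qquad \Phi_t=\sum_{x\in\mathcal A_t}\phi_t(G_t(x)).$$
The function $F'$ is Lipschitz, with $0\le F''\le\varepsilon F'/2$ almost everywhere. Hence $F'(u+h)\le e^{3/8}F'(u)$ for $|h|\le3/4$. For such $h$, Taylor's formula gives
$$F(u+h)-F(u)\le F'(u)\Big(h+\tfrac9{64}e^{3/8}\varepsilon\Big)\le F'(u)\Big(h+\frac\varepsilon4\Big).$$

Fix $x\in\mathcal A_{t-1}$. In round $t$, the quantity $G(x)-L$ changes by $h=\xi_t(x)/2-\varepsilon/4$. The term $-F(-1-L_t)$ decreases with $t$. Therefore
$$\phi_t(G_t(x))-\phi_{t-1}(G_{t-1}(x))\le\tfrac12\,\xi_t(x)\,w_{t-1}(G_{t-1}(x)).$$
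By the choice of the comparison, the right sides sum to at most $1/2$. A candidate that dies has $G_t(x)>-1$, so its potential is nonnegative and can be dropped. Thus $\Phi_t\le\Phi_{t-1}+1/2$.

Initially,
$$\Phi_0\le n\,w_0(0)\le n\,e^{\varepsilon/2-\varepsilon^2T_1/8}\le\frac{2n}{1+\varepsilon^2n}\le2\Lambda,$$
where the last step uses $y/(1+y)\le\log(1+y)$. Since $L_{T_1}=-1$, we have $\phi_{T_1}(z)=z+1$ for $z\ge-1$, and so $\Phi_{T_1}=B_{T_1}$. Finally, $T_1\le9\Lambda$ because $\Lambda>1$. Hence $B_{T_1}\le2\Lambda+T_1/2\le7\Lambda$. ∎

### B.2 One phase of Median

**Lemma 1.** *Suppose a phase starts at time $0$ with $k\ge2$ alive candidates. Then every round $v$ of the phase satisfies*
$$B_v+\varepsilon v\le\Big(1+\frac4{k-1}\Big)B_0.$$

**Proof.** Put $y_t=1$ if answer $t$ agrees with the left part, and $y_t=-1$ otherwise. Let
$$\ell_t=\tfrac12\sum_{u\le t}(\varepsilon-y_u),\qquad \ell^*_t=\max_{0\le u\le t}\ell_u.$$
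A candidate that stays on the left from time $u$ to time $t$ loses slack $\ell_t-\ell_u$. Call $t$ a *record* if $\ell_t=\ell_t^*$. Time $0$ is a record. Define $m_t$ and $m_t^*$ in the same way for the right part, with $-y_u$ in place of $y_u$.

**Deaths on the left occur at records.** All deaths in one round are on the contradicted side. A candidate can join the left part only at time $0$ or just after a death on the left. We use induction over the times of such deaths.

Suppose $x$ dies on the left at time $t$, and last joined the left at time $u<t$. By induction, $u$ is a record. Since $x$ is alive at times $u,\dots,t-1$ and dead at $t$, we have $\ell_t>\ell_{u'}$ for $u\le u'<t$. Hence $t$ is a record.

**The imbalances telescope.** Let $I$ be the size of the left part minus the size of the right part. Step 3 gives $I\in\{-1,0\}$ after a death on the left, and $I\in\{0,1\}$ after a death on the right.

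Cut the time interval $(0,v]$ at the times of deaths. On each resulting interval $(u,u']$, the value of $I$ is constant and $d_t=Iy_t$. If $I=-1$, then $u$ is $0$ or the time of a death on the left, and so is a record. In that case
$$\tfrac12\sum_{t=u+1}^{u'}d_t\le\ell_{u'}-\ell_u\le\ell^*_{u'}-\ell^*_u.$$
The case $I=1$ is symmetric, and $I=0$ contributes nothing. Adding over the intervals gives
$$\tfrac12\sum_{t\le v}d_t\le\ell^*_v+m^*_v.\tag{2}$$

**The records are small.** Let $D$ be the number of deaths in rounds $1,\dots,v-1$. Then $D<k/4$, so $D\le(k-1)/4$. When $j$ candidates die on one side, at most $\lceil j/2\rceil\le j$ candidates leave the other side. Hence at most $D$ of the original left candidates have died or moved by time $v-1$.

The left part began with at least $(k-1)/2$ candidates. So at least $(k-1)/4$ of them stay alive and on the left through time $v-1$. Each such $x$ satisfies $\ell^*_{v-1}\le G_0(x)$, and therefore $\ell_v^*\le G_0(x)+1$. The same holds on the right. Summing over these candidates gives
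$$\tfrac14(k-1)(\ell_v^*+m_v^*)\le B_0.$$
Finally, $k_t>3k/4>1$ throughout the phase, so $k_t\ge2$. Theorem 1 and (2) complete the proof. ∎

**Proof of Theorem 2(ii).** By Lemma 1, every phase is finite. Let the phases start with $n_1>\dots>n_J\ge2$ candidates. Since $n_{j+1}\le3n_j/4$, we have $n_{j+1}-1\le\frac34(n_j-1)$. Thus
$$\sum_{j}\frac4{n_j-1}\le4\sum_{i\ge0}(3/4)^i=16.$$
By Lemma 1, phase $j$ multiplies the quantity "reserve plus $\varepsilon$ times elapsed time" by at most $1+4/(n_j-1)$. This quantity starts at $B$, so it never exceeds $e^{16}B$. ∎

## C Proof of Theorem 3

### C.1 Pooling slack

**Lemma 2 (Two candidates).** *If two alive candidates have total slack $\Sigma$, step 2 of Pooling forces more than $(\Sigma-1)/\varepsilon$ further questions.*

**Proof.** Their total slack falls by at most $\varepsilon$ per round. Suppose one of them first dies in the $\tau$-th further round. Before that round the larger slack was below $1-r$, so the total was below $1+\varepsilon$. Hence $\Sigma-\varepsilon(\tau-1)<1+\varepsilon$. ∎

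**Proof of Theorem 3(i).** A *stage* is a maximal run of rounds that begin with the same held set, of size $j\ge3$. If a stage never ends, neither does the game. Otherwise at least $\lceil j/2\rceil\ge2$ held candidates agree with its last answer and survive.

During a stage, let $S$ be the sum and $\mu$ the minimum of the $j$ slacks. Recall that $\varepsilon j\le1$.

If $j$ is odd, each round changes $S$ by at least $(1-\varepsilon j)/2\ge0$. Releasing dead candidates only raises the total.

If $j$ is even, put $\beta=\varepsilon j/(1+\varepsilon)\le1$. We claim that $S-\beta\mu$ never decreases.

- On a tie, $S$ falls by $\varepsilon j/2$ and $\mu$ falls by $(1+\varepsilon)/2$. The two effects cancel.
- Otherwise the majority leads by at least two. Then $S$ rises by at least $1-\varepsilon j/2\ge1/2$, while $\mu$ rises by at most $1/2$.

At the start of the stage, $\mu\le S/j$, so $S-\beta\mu\ge S/(1+\varepsilon)$. At the end, $\mu<0$, so the survivors have total slack at least $S-\mu\ge S-\beta\mu$. An even stage therefore loses at most a factor $1+\varepsilon$.

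There are at most $k/2\le1/(2\varepsilon)$ even stages. The final pair has total slack at least $(1+\varepsilon)^{-1/(2\varepsilon)}\Sigma\ge e^{-1/2}\Sigma$. Apply Lemma 2. ∎

### C.2 Saving slack

Let $S_t$ be a sum of $t$ independent uniform signs, and put $Z_t=(S_t-\varepsilon t)/2$.

**Lemma 3 (Counting).** *After $T$ rounds of Counting, at least $np$ alive candidates have slack at least $\sigma$, where*
$$p=\frac\sigma T\,\mathbb P(Z_T\ge\sigma).$$

**Proof.** Each candidate agrees with exactly one of the two possible answers. By the recursion for $H$, the two possible values of $\sum_{x\in\mathcal A_t}H_t(G_t(x))$ add up to the value at time $t-1$. Counting keeps at least half. The final value is the number of alive candidates with slack at least $\sigma$. It is at least
$$n2^{-T}H_0(0)=n\,\mathbb P(Z_t\ge0\text{ for all }t\le T,\ Z_T\ge\sigma).$$

Fix a sign sequence with $Z_T\ge\sigma$ and extend it periodically. Let $N_i=\min_{j\ge i}Z_j$, so that $N_T-N_0=Z_T$. If $N_{i+1}>N_i$, then $Z_i=N_i$. In that case the rotation starting after position $i$ has nonnegative partial sums, and
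$$N_{i+1}-N_i\le Z_{i+1}-Z_i\le1.$$
So at least $\sigma$ of the $T$ rotations are feasible. Rotation preserves both the uniform law and $Z_T$, which proves the lemma. ∎

**Lemma 4 (Binomial tail).** *For $0<x\le T$, we have $\mathbb P(S_T\ge x)\ge\frac3{32}e^{-19x^2/T}$.*

**Proof.** If $x\ge T/4$, use $\mathbb P(S_T=T)=2^{-T}\ge e^{-12x^2/T}$.

Otherwise, split the signs into $j=\lceil8x^2/T\rceil\le T$ blocks, each of length at least $T/(2j)$. Since $\mathbb E S_m^4\le3m^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P(S_m\ge\sqrt m/2)\ge3/32$. If this event holds in every block, then $S_T\ge\sqrt{jT/8}\ge x$. The probability is thus at least $(3/32)^j$, and $8\log(32/3)<19$. ∎

**Proof of Theorem 3(ii).** We first record two simple bounds. Agreeing with a majority of the candidates never yet contradicted gives $Q\ge\log_2n$. For $n\ge5$, two such answers leave two candidates with slack $2r$ each. Lemma 2 then gives $Q>2+(4r-1)/\varepsilon=1/\varepsilon$.

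Now suppose $\varepsilon\le1/2$. Put $\lambda=\log(1+\varepsilon^2n)=\varepsilon^2\Lambda$ and $K=\lfloor1/\varepsilon\rfloor\ge2$. Choose
$$T=\Big\lceil\frac{\min\{\lambda,\lambda^2\}}{152\,\varepsilon^2}\Big\rceil,\qquad \sigma=\tfrac14\max\{2\varepsilon T,\sqrt T\}.$$
Considering $\lambda\ge1$ and $\lambda<1$ separately gives
$$\varepsilon\Lambda/304\le\sigma\le\varepsilon\Lambda+1.\tag{3}$$

We have $\varepsilon T+2\sigma\le4\sigma\le T$, and
$$19(4\sigma)^2/T\le76\varepsilon^2T+19\le\lambda/2+38.$$
Since $\sigma^2/T\ge1/16$, Lemma 4 shows that the number $p$ of Lemma 3 satisfies
$$np\,\sigma\ge\tfrac3{512}e^{-38}\,ne^{-\lambda/2}.$$
Moreover $ne^{-\lambda/2}=2\sinh(\lambda/2)/\varepsilon^2\ge\Lambda$. Together with (3) and $K\ge1/(2\varepsilon)$, this gives an absolute $c_0\in(0,1)$ such that
$$\sigma\min\{K,np\}\ge c_0\Lambda.\tag{4}$$

Three cases cover all parameters.

- If $\varepsilon>c_0/4$, then $Q\ge\log_2n\ge\log(1+\varepsilon^2n)\ge(c_0/4)^3\Lambda/\varepsilon$.
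- If $\Lambda<4/c_0$, then $Q>1/\varepsilon\ge c_0\Lambda/(4\varepsilon)$.
- Otherwise (3) gives $\sigma\le c_0\Lambda/2$, so $np\ge2$ by (4). Run Counting, and then hold $\min\{K,\lceil np\rceil\}\ge2$ candidates with slack at least $\sigma$. Their total slack is at least $c_0\Lambda\ge4$. Part (i) gives $Q\ge c_0\Lambda/(3\varepsilon)$. ∎

## D Proof of Theorem 4

Theorem 2 gives $Q^{\rm cmp}\le9\Lambda+7e^{16}\Lambda/\varepsilon$. With Theorem 3(ii), this proves part (i).

For the other parts, $r$ is fixed and $O(1)$ terms do not depend on $n$. Put $\gamma=1/(1-r)\in(1,2)$. For $\rho\in(0,1/2)$, define
$$\eta(\rho)=\log\frac{1-\rho}\rho,\qquad \theta(\rho)=\frac{\log(2(1-\rho))}{\eta(\rho)}.$$
Then
$$C(\rho)=\eta(\rho)(\theta(\rho)-\rho),\qquad C'(\rho)=-\eta(\rho).\tag{5}$$
The inequality $\theta(\rho)\le2/5$ is equivalent to $32\rho^2(1-\rho)^3\le1$, and hence to $\rho\le r_*$. Equality holds at $r_*$.

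With $y=1-2\rho$, we have the series
$$C(\rho)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)},\qquad \eta(\rho)=2\sum_{j\ge1}\frac{y^{2j-1}}{2j-1}.\tag{6}$$
Comparing terms gives
$$\theta(\rho)-\rho\le(1-2\rho)/4.\tag{7}$$

### D.1 Three candidates

**Lemma 5.** *Suppose three alive candidates have slacks $g_1\ge g_2\ge g_3$, and put $V=g_1+g_2+\gamma g_3$. The responder can force more than $(V-1)/\varepsilon$ further questions. If no other candidate is alive, the questioner can finish within $(V+2)/\varepsilon+1$ questions.*

**Proof.** The responder agrees with the majority of the three. Consider the sum of their slacks plus $(\gamma-1)$ times the minimum. This quantity starts at $V$. In each round it changes by at least
$$3r-1-(\gamma-1)(1-r)=-\varepsilon.$$
At the first death, exactly two of the three survive, and their total slack is at least this quantity. Apply Lemma 2.

The questioner keeps the labels $1,2,3$ fixed. It asks whether the secret is candidate $3$ until a candidate dies. The answer "no" changes $g_1+g_2+\gamma g_3$ by $2r-1=-\varepsilon$. The answer "yes" changes it by $-2(1-r)+\gamma r\le-\varepsilon$.

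Let $V'$ be the value at the first death. At most $(V-V')/\varepsilon$ rounds have passed. The survivors have total slack between $0$ and $V'+2$. If two survive, each question that separates them lowers their total by $\varepsilon$. So at most $(V'+2)/\varepsilon+1$ more questions are needed. ∎

### D.2 Capped weights

Let $\mathcal P$ be the set of probability vectors on $[n]$ whose entries are at most $3/10$.

**Lemma 6.** *Let $0<\rho\le r_*$, $\eta=\eta(\rho)$, $\theta=\theta(\rho)$, $\delta\in(0,1)$ and $\delta'=(2+e^\eta)\delta$. For $n\ge4$, some questioner ensures that, for all $t$ and all $q\in\mathcal P$,*
$$\sum_xq_xM_t(x)\ge(\theta-\delta')t-\frac{\log n}\eta-\delta^{-3}.$$

**Proof.** Define
$$J_t(q)=\sum_xq_xM_t(x)+\frac1\eta\sum_xq_x\log q_x+\delta^{-3}\|q\|_2^2.$$
We have $J_0\ge-(\log n)/\eta$ and $J_t(q)\le\sum_xq_xM_t(x)+\delta^{-3}$. It suffices to make $\min_{\mathcal P}J_t$ rise by at least $\theta-\delta'$ in each round.

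**One-round bound.** Let $p$ minimize $J_{t-1}$ on $\mathcal P$. All its entries are positive, because the uniform vector lies in $\mathcal P$ and $z\log z$ has slope $-\infty$ at $0$. Let $E$ be the set of candidates contradicted in round $t$. First-order optimality of $p$ gives, for every $q\in\mathcal P$,
$$J_t(q)-J_{t-1}(p)\ge q(E)+\frac1\eta\mathrm{KL}(q\Vert p)+\delta^{-3}\|q-p\|_2^2.\tag{8}$$
If $\|q-p\|_2^2\ge\delta^3$, the right side is at least $1>\theta$. Assume from now on that $\|q-p\|_2^2<\delta^3$.

Let $H=\{x:p_x>\delta\}$ be the set of heavy candidates, and put $u=p(H^c)$. Since $|H|\le1/\delta$, the Cauchy–Schwarz inequality gives $\sum_{x\in H}|q_x-p_x|\le\delta$. Define
$$g(s)=-\frac1\eta\log(1-s+se^{-\eta}),\qquad 0\le s\le1.$$
This function is convex and $e^\eta$-Lipschitz, with $g(0)=0$, $g(1/2)=\theta$ and $g(1)=1$.

Let $q'$ and $p'$ be $q$ and $p$ conditioned on $H^c$. The chain rule gives $\mathrm{KL}(q\Vert p)\ge q(H^c)\,\mathrm{KL}(q'\Vert p')$. The Gibbs variational inequality gives $q'(E)+\mathrm{KL}(q'\Vert p')/\eta\ge g(p'(E))$. The right side of (8) is therefore at least $W(E)-2\delta$, where
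$$W(E)=p(E\cap H)+u\,g(p'(E)).$$
Terms multiplied by a zero mass are omitted. It remains to find a question whose two sides both have $W\ge\theta-e^\eta\delta$.

**A coarse partition.** Some set has $p$-mass in $[2/5,3/5]$. If two entries exceed $1/5$, take those two. Otherwise start with the largest entry and add others until the mass first reaches $2/5$. This set and its complement split $H$ into parts $H_1,H_2$ with masses $h_1\le h_2\le3/5$.

**Placing the light candidates.** Suppose first that $h_2\ge h_1+u$. Use the sides $H_2$ and $H_1\cup H^c$. Their values of $W$ are $h_2\ge1/2$ and $1-h_2\ge2/5$. Both are at least $\theta$.

Otherwise, by continuity there is $s\in[0,1]$ with
$$h_1+ug(s)=h_2+ug(1-s).$$
By convexity of $g$, this common value is at least $(1-u)/2+u\theta\ge\theta$. Entries outside $H$ are at most $\delta$, so some $N\subseteq H^c$ has $|p(N)-su|\le\delta$. Use the sides $H_1\cup N$ and its complement. By the Lipschitz bound, both have $W\ge\theta-e^\eta\delta$. ∎

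**Proof of the upper bounds on $Q$ in (ii) and (iii).** Let $r\le r_\circ$ and $\rho=\min\{r,r_*\}$. Write $\eta=\eta(\rho)$ and $\theta=\theta(\rho)$. Then $\theta>r$. By (7) and $\rho\le r$, we also have $\theta-r\le\varepsilon/4$. Choose $\delta$ so small that $\kappa=\theta-r-\delta'>0$, and use the questioner of Lemma 6. For all $q\in\mathcal P$,
$$\sum_xq_xG_t(x)+\kappa t\le\frac{\log n}\eta+\delta^{-3}.\tag{9}$$

In particular, there is a last time $t$ at which at least four candidates are alive. Let $\Sigma$ be the total slack of $\mathcal A_{t+1}$. Choose three candidates in $\mathcal A_t$ that include $\mathcal A_{t+1}$, and give each the mass $3/10$. Give mass $1/10$ to a fourth candidate in $\mathcal A_t$. Then (9) yields
$$\tfrac3{10}\Sigma+\kappa t\le\frac{\log n}\eta+O(1).$$

If three candidates remain, then $V\le(2+\gamma)\Sigma/3$ in Lemma 5, since $g_3\le\Sigma/3$. As $r<3/8$, we have $\gamma<8/5$, and so $V\le6\Sigma/5$. If two remain, separating them takes at most $\Sigma/\varepsilon+1$ questions. In all cases, since $\kappa\le\varepsilon/4$, the total number of questions is at most
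$$t+\frac{6\Sigma}{5\varepsilon}+O(1)\le t+\frac{3\Sigma}{10\kappa}+O(1)\le\frac{\log n}{\eta\kappa}+O(1).$$
Letting $n\to\infty$ and then $\delta\to0$ gives $\liminf\log n/Q\ge\eta(\theta-r)$. By (5), this equals $C(r)$ when $r\le r_*$. It equals $\eta_*(2/5-r)$ when $r\ge r_*$. ∎

### D.3 Five candidates

Put $a=(2+\gamma)/(4\varepsilon)$. The inequality $a(2-5r)\ge1$ simplifies to $2r^2-7r+2\ge0$, that is, to $r\le r_\circ$. Define
$$f=\begin{cases}5/(2-5r),&r\le r_\circ,\\ \gamma(1+3a),&r>r_\circ.\end{cases}$$

**Lemma 7.** *If five alive candidates each have slack at least $\sigma$, the responder can force more than $f\sigma-1/\varepsilon$ further questions.*

**Proof.** Let $a'=1/(2-5r)$ if $r\le r_\circ$, and $a'=a$ otherwise. Put $b=\gamma(1+a'(5r-2))$. In both cases $0<a'\le a$, $b\ge0$ and $5a'+b=f$.

Let $g_1\ge\dots\ge g_5$ be the five current slacks, and put
$$U=a'(g_1+\dots+g_5)+bg_5.$$
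Initially $U\ge f\sigma$. The responder agrees with the majority of the five, so at most two are contradicted. In each round, $U$ changes by at least $a'(5r-2)-b(1-r)=-1$.

At the first death, $g_5<0$ and the top three candidates are alive. Since $g_4\le g_3$,
$$g_1+g_2+\gamma g_3-\frac{2+\gamma}4(g_1+\dots+g_4)\ge\frac{2-\gamma}4(g_1+g_2-2g_3)\ge0.$$
Hence $V=g_1+g_2+\gamma g_3$ satisfies
$$V/\varepsilon\ge\max\{0,\ a(g_1+\dots+g_4)\}\ge a'(g_1+\dots+g_4)\ge U.$$
Now apply Lemma 5 to the top three. ∎

**Proof of the lower bounds on $Q$ in (ii)–(iv).** Fix $\rho\in(0,r)$ and run Counting with $\sigma=(r-\rho)T$. A sign sequence with exactly $\lfloor\rho T\rfloor$ negative signs has $Z_T\ge\sigma$. By Stirling's formula, the number $p$ of Lemma 3 satisfies
$$p\ge(r-\rho)\binom T{\lfloor\rho T\rfloor}2^{-T}=e^{-TC(\rho)-O(\log T)}.$$
So $np\ge5$ for some $T=(1-o(1))\log n/C(\rho)$. Lemma 7 gives
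$$\liminf_{n\to\infty}\frac{Q(n,r)}{\log n}\ge\frac{1+f(r-\rho)}{C(\rho)}.\tag{10}$$

**Part (ii).** Let $\rho\uparrow r$ in (10). This also proves (iii) at $r=r_*$.

**Part (iii).** For $r_*<r\le r_\circ$, take $\rho=r_*$. Here $f=1/(2/5-r)$, and $C(r_*)=\eta_*(2/5-r_*)$ by (5). The right side of (10) equals $1/[\eta_*(2/5-r)]$.

**Part (iv).** By (5), the line $\eta_*(2/5-r)$ is tangent at $r_*$ to the strictly convex function $C$. This settles $r_*<r\le r_\circ$.

Let $r>r_\circ$, so that $\gamma>10/7$ and $\varepsilon<2/5$. Since $\gamma\varepsilon=2-\gamma$,
$$\varepsilon f=2+\frac\gamma2+\frac{3\gamma^2}4>\frac{208}{49}>4.24.$$
By (6), $C(r)\ge\varepsilon^2/2$, and $\eta(r)/\varepsilon$ increases with $\varepsilon$. Therefore
$$\frac{\varepsilon\,\eta(r)}{C(r)}\le\frac{2\eta(r)}\varepsilon\le5\log\frac73<4.24.$$
Thus $f>\eta(r)/C(r)$. By (5), $C(r-h)=C(r)+\eta(r)h+O(h^2)$. For small $h>0$, the choice $\rho=r-h$ makes the right side of (10) strictly larger than $1/C(r)$. ∎
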